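# Quasi-Projections and Convolutions: A Short Proof of the Error Bound

Claude

*Autonomous unpublished manuscript*

We give a short proof of Unser's two-term $L_2$-error bound for the quasi-orthogonal projection defined by two exponentially decaying generating functions that are quasi-duals of order $L$. On each shifted grid $x+\mathbb Z$, the quasi-projection differs from a convolution by the samples of another convolution. Bessel's inequality removes the sampling, and what remains is the usual estimate for a filter with vanishing moments. The argument is self-contained and recovers both of Unser's explicit constants. Under the same assumptions, we also show that the quasi-projection is a digital filter followed by the orthogonal projection, so that least-squares error bounds carry over with an additional term of order $2L$.

## 1. INTRODUCTION

A signal $s\in L_2(\mathbb R)$ is commonly approximated at the sampling step $h$ by

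$$Q_hs(x)=\sum_{k\in\mathbb Z}\frac1h\Big\langle s,\tilde\varphi\Big(\frac{\cdot}{h}-k\Big)\Big\rangle\,\varphi\Big(\frac xh-k\Big),\tag{1}$$

where $\tilde\varphi$ and $\varphi$ are the analysis and synthesis functions. The least-squares solution is obtained when $\tilde\varphi$ is the dual of $\varphi$. Unser [12] proposed to use instead a *quasi-dual* of order $L$, which can be much shorter. For exponentially decaying functions, his main theorem is the bound

$$\forall s\in W_2^{2L},\qquad \|s-Q_hs\|\le C_1\,h^{2L}\,\|s^{(2L)}\|+C_2\,h^{L}\,\|s^{(L)}\|.\tag{2}$$

The interest of having two terms is that $C_2$ can be smaller than the constant in the classical Strang–Fix bound $Ch^L\|s^{(L)}\|$ [11].

Estimates of this kind have been derived in three ways. The proof in [12], which follows Unser and Daubechies [13], expands the Fourier transform of $Q_hs$ in an aliasing series. This series is bounded by duality, a Cauchy–Schwarz inequality over both the sum and the integral, and a shift of frequency in each term; a last estimate is quoted from [13]. A second method also starts from the aliasing series, but cuts the spectrum into bands and estimates the pieces separately [4, 6, 1, 2]; see [8] for a recent version. The third method combines polynomial reproduction with local estimates of the remainder, which are then summed against the kernel of the operator [9, 7, 10]. It gives a one-term bound, and hence the form (2), but not Unser's constants (cf. Section 4.2). Many of these works cover more general settings than ours.

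The purpose of this paper is to prove (2), with the constants of [12], without computing the Fourier transform of $Q_hs$, splitting the spectrum, or making local estimates. These steps are replaced by one identity, Eq. (11), which only expresses that two convolutions commute.

Several ingredients are borrowed. The comparison of $Q_hs$ with a filtered version of $s$ comes from [12, 13]. Fixing the fractional part of the variable is the idea behind the Zak transform [5], and averages over the sampling phase are central in [2]. The agreement of discrete and continuous convolution on polynomials is classical [11, 3]. What we have not found in earlier work is the derivation of the error bound from (11) and Bessel's inequality.

Section 2 fixes the definitions. Section 3 contains the key identity, and Section 4 deduces the theorem. Section 5, which is not needed for that proof, examines the relation with least squares. The constant $C_2$ is evaluated in the Appendix.

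## 2. PRELIMINARIES: GENERATING FUNCTIONS AND QUASI-DUALITY

### 2.1. Signal Subspaces

We write $\|\cdot\|$ for the $L_2$-norm, $W_2^N$ for the Sobolev space of order $N$, $\hat f(\omega)=\int f(x)e^{-j\omega x}dx$, and $f^T(x)=\overline{f(-x)}$. We call $\varphi$ a *generating function* if its integer translates form a Riesz basis of their closed span $V(\varphi)$. As in [12], $\varphi$ and $\tilde\varphi$ are throughout generating functions with exponential decay; that is, they are bounded in modulus by $Ke^{-\gamma|x|}$ for some $K,\gamma>0$.

Let

$$B_{\tilde\varphi}=\operatorname*{ess\,sup}_\omega\sum_{k\in\mathbb Z}|\hat{\tilde\varphi}(\omega+2\pi k)|^2$$

be the upper Riesz bound of $\tilde\varphi$. It is the squared norm of the map $c\mapsto\sum_kc(k)\tilde\varphi(\cdot-k)$ from $l_2$ to $L_2$, and therefore also of its adjoint. Applying the adjoint to $f(\cdot+x)$ gives Bessel's inequality in the form

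$$\forall f\in L_2,\ \forall x\in\mathbb R,\qquad\sum_{l\in\mathbb Z}|(\tilde\varphi^T*f)(x+l)|^2\le B_{\tilde\varphi}\,\|f\|^2.\tag{3}$$

### 2.2. Approximation Order and Quasi-Duality

Let $L\ge1$ be an integer. As in the original proof, we take the hypothesis that $V(\varphi)$ has an $L$th order of approximation in its Strang–Fix form

$$\hat\varphi(0)\neq0,\qquad\hat\varphi^{(m)}(2\pi l)=0\quad(l\in\mathbb Z\setminus\{0\},\ 0\le m<L).\tag{4}$$

Nothing depends on the equivalence of (4) with the other definitions of the order, because (4) follows from the next condition (cf. Proposition 3).

DEFINITION 1 [12]. A generating function $\tilde\varphi\in V(\varphi)$ is a *quasi-dual* of $\varphi$ of order $L$ if $\eta=\tilde\varphi^T*\varphi$ is a quasi-interpolant of order $2L$; that is, if $\sum_kp(k)\eta(x-k)=p(x)$ for every polynomial $p$ of degree less than $2L$.

The function $\eta$ is continuous and decays exponentially. The choice $p(t)=(x-t)^m$ gives

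$$\sum_{k\in\mathbb Z}(x-k)^m\eta(x-k)=\delta[m]\qquad(0\le m<2L),\tag{5}$$

where $\delta[\cdot]$ is the unit impulse. Taking the Fourier coefficients of both sides, we get

$$\hat\eta^{(m)}(2\pi l)=\delta[m]\,\delta[l]\qquad(l\in\mathbb Z,\ 0\le m<2L).\tag{6}$$

### 2.3. Change of Scale

If $u(x)=s(hx)$, then $(Q_hs)(hx)=(Q_1u)(x)$ and $\|u^{(m)}\|=h^{m-1/2}\|s^{(m)}\|$. It is therefore enough to prove our bounds for $h=1$. We write $Q=Q_1$, so that

$$Qs(x)=\sum_{k\in\mathbb Z}(\tilde\varphi^T*s)(k)\,\varphi(x-k).$$

## 3. CONVOLUTION PROPERTIES

By a *filter* we mean a finite complex measure acting by convolution. We first recall a standard estimate.

PROPOSITION 1. *Let $\mu$ be a filter such that $\hat\mu\in C^N$, $\hat\mu^{(N)}$ is bounded, and $\hat\mu^{(m)}(0)=0$ for $0\le m<N$. Then*

$$\forall s\in W_2^N,\qquad\|\mu*s\|\le\frac{\|\hat\mu^{(N)}\|_\infty}{N!}\,\|s^{(N)}\|.$$

*Proof.* Taylor's formula gives $|\hat\mu(\omega)|\le\|\hat\mu^{(N)}\|_\infty|\omega|^N/N!$, and we apply Parseval's relation. ■

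The operator $Q$ is not a filter, so this estimate does not apply to it directly. For each $x\in[0,1)$, we therefore introduce the filter $\mu_x$ that compares convolution by $\varphi$ with its Riemann sum on the grid $x+\mathbb Z$:

$$(\mu_x*f)(t)=\sum_{k\in\mathbb Z}\varphi(x+k)\,f(t-x-k)-(\varphi*f)(t).\tag{7}$$

Its frequency response is

$$\hat\mu_x(\omega)=\sum_{k\in\mathbb Z}\varphi(x+k)\,e^{-j\omega(x+k)}-\hat\varphi(\omega).\tag{8}$$

By the decay of $\varphi$, we may differentiate (8) termwise in $\omega$, and each derivative is bounded uniformly in $x$ and $\omega$. Joining the intervals $[k,k+1)$, we find its Fourier coefficients with respect to $x$:

$$\int_0^1\hat\mu_x^{(m)}(\omega)\,e^{-j2\pi lx}\,dx=\begin{cases}\hat\varphi^{(m)}(\omega+2\pi l),&l\ne0\\0,&l=0.\end{cases}\tag{9}$$

The next result is the main step. It uses neither the order of approximation nor quasi-duality.

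PROPOSITION 2. *With $\eta=\tilde\varphi^T*\varphi$, we have*

$$\forall s\in L_2,\qquad\|Qs-\eta*s\|^2\le B_{\tilde\varphi}\int_0^1\|\mu_x*s\|^2\,dx.\tag{10}$$

*Proof.* In (7), take $f=\tilde\varphi^T*s$ and $t=x+l$ with $l\in\mathbb Z$. The sum becomes $\sum_k\varphi(x+k)f(l-k)=Qs(x+l)$, while $\varphi*f=\eta*s$. Hence

$$(Qs-\eta*s)(x+l)=\big(\mu_x*(\tilde\varphi^T*s)\big)(x+l)=\big(\tilde\varphi^T*(\mu_x*s)\big)(x+l).\tag{11}$$

The last equality holds at every point by Fubini's theorem, since $\mu_x$ is finite and $\tilde\varphi,s\in L_2$. By (3),

$$\sum_{l\in\mathbb Z}|(Qs-\eta*s)(x+l)|^2\le B_{\tilde\varphi}\,\|\mu_x*s\|^2.$$

Integration over $0\le x<1$ gives (10). ■

## 4. ERROR ANALYSIS

### 4.1. The Two-Term Bound

We can now prove Theorem 1 of [12]. The constants below are those of Eqs. (A-5) and (A-9) of that paper.

THEOREM 1. *Let $\varphi$ and $\tilde\varphi$ be generating functions with exponential decay. Suppose that $V(\varphi)$ has an $L$th order of approximation and that $\tilde\varphi$ is a quasi-dual of $\varphi$ of order $L$. Then* (2) *holds for all $h>0$, with finite constants that depend on neither $s$ nor $h$. One may take*

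$$C_1=\frac1{(2L)!}\,\sup_\xi|\hat\eta^{(2L)}(\xi)|,\tag{12}$$

$$C_2=\Bigg(\frac{B_{\tilde\varphi}}{(2L)!}\,\sup_\xi\Big|\sum_{l\ne0}(|\hat\varphi|^2)^{(2L)}(\xi+2\pi l)\Big|\Bigg)^{1/2}.\tag{13}$$

*Proof.* Let $h=1$. By Proposition 2,

$$\|s-Qs\|\le\|s-\eta*s\|+\Big(B_{\tilde\varphi}\int_0^1\|\mu_x*s\|^2dx\Big)^{1/2}.\tag{14}$$

By (6), $1-\hat\eta$ vanishes to order $2L$ at the origin. Proposition 1 therefore bounds the first term by $C_1\|s^{(2L)}\|$, with $C_1$ as in (12).

For $m<L$, Eqs. (4) and (9) show that all Fourier coefficients of $x\mapsto\hat\mu_x^{(m)}(0)$ are zero. Thus $\hat\mu_x$ vanishes to order $L$ at the origin for almost every $x$, and Proposition 1 bounds the second term by

$$\frac{\sqrt{B_{\tilde\varphi}}}{L!}\,\sup_x\|\hat\mu_x^{(L)}\|_\infty\cdot\|s^{(L)}\|.$$

This proves (2). The value (13) is obtained by integrating in $x$ before applying Taylor's formula, as shown in the Appendix. ■

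### 4.2. Piecewise Constant Approximation

To illustrate the argument, let $\varphi=\tilde\varphi$ be the indicator function of $[0,1)$, so that $L=1$ and $B_{\tilde\varphi}=1$. The filter $\mu_x$ is then a unit mass at $x$ minus the uniform distribution on $[0,1)$, and $\eta$ is the linear B-spline. We have $\sum_{l\neq0}|\hat\varphi(\omega+2\pi l)|^2=1-\hat\eta(\omega)$ and $\|\hat\eta''\|_\infty=\int x^2\eta(x)\,dx=1/6$. Hence $C_1=1/12$ and $C_2=1/\sqrt{12}$.

On the other hand, $\cos\pi x$ has zero mean on each interval $[k,k+1)$. Multiplying it by increasingly wide smooth windows shows that a one-term bound requires $C\ge1/\pi>1/\sqrt{12}$. Thus Theorem 1, with its constants, contains information that no one-term bound provides.

## 5. QUASI-PROJECTION AND LEAST SQUARES

We have not yet used the requirement $\tilde\varphi\in V(\varphi)$. Its first consequence is that the order hypothesis in Theorem 1 is automatically satisfied.

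PROPOSITION 3. *If $\varphi$ and $\tilde\varphi$ are exponentially decaying quasi-duals of order $L$, then* (4) *holds.*

*Proof.* We have $\hat{\tilde\varphi}=\hat q\,\hat\varphi$ with $\hat q$ of period $2\pi$, so that $\hat\eta=\overline{\hat q}\,|\hat\varphi|^2$. Consequently,

$$\hat\eta(\omega)\,|\hat\varphi(\omega+2\pi l)|^2=|\hat\varphi(\omega)|^2\,\hat\eta(\omega+2\pi l)$$

almost everywhere, and hence everywhere by continuity. For $l\ne0$, Eq. (6) shows that the right-hand side is $O(\omega^{2L})$ as $\omega\to0$, while $\hat\eta(0)=1$. Therefore $\hat\varphi(\omega+2\pi l)=O(|\omega|^L)$. Finally, $\overline{\hat{\tilde\varphi}(0)}\,\hat\varphi(0)=\hat\eta(0)=1$ gives $\hat\varphi(0)\neq0$. ■

The second consequence is a factorization. Let $P_h$ be the orthogonal projector onto $\{v(\cdot/h):v\in V(\varphi)\}$, let $P=P_1$, and define the digital filter

$$Ms=\sum_{k\in\mathbb Z}\eta(k)\,s(\cdot-k).$$

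PROPOSITION 4. *If $\varphi$ and $\tilde\varphi$ are exponentially decaying quasi-duals of order $L$, then $Q=PM$. Moreover, for all $h>0$ and $s\in W_2^{2L}$,*

$$\|s-Q_hs\|^2\le\|s-P_hs\|^2+\big(C_0\,h^{2L}\|s^{(2L)}\|\big)^2,\tag{15}$$

*where $C_0=\sum_kk^{2L}|\eta(k)|/(2L)!$.*

This is an $L_2$ counterpart, valid for every $h$, of the pointwise asymptotic relation (41) in [12]. Blu and Unser [2] give a related decomposition of their error kernel into a least-squares part and a residual part.

*Proof.* Both $Q$ and $PM$ vanish on $V(\varphi)^\perp$, the first because $\tilde\varphi\in V(\varphi)$ and the second because integer shifts preserve $V(\varphi)^\perp$. Both are bounded and commute with integer shifts, and

$$Q\varphi=\sum_{k\in\mathbb Z}\eta(k)\,\varphi(\cdot-k)=PM\varphi.$$

Hence $Q=PM$, and $s-Qs=(s-Ps)+P(s-Ms)$ is an orthogonal sum. By (5) at $x=0$, the moments of the filter $I-M$ of order less than $2L$ vanish. Proposition 1 then gives $\|s-Ms\|\le C_0\|s^{(2L)}\|$, and (15) follows by scaling. ■

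If the order of approximation is defined by the estimate $\|s-P_hs\|\le Ch^L\|s^{(L)}\|$, which is condition (iv) in [12], then (15) yields (2) at once with $C_1=C_0$ and $C_2=C$. This shortcut takes the least-squares estimate as its hypothesis and gives different constants from (12) and (13). The proof in Section 4 assumes no such estimate.

## 6. CONCLUSION

The obstacle in estimating the quasi-projection error is that the operator is not a convolution. We removed it by working on one shifted grid at a time, where the analysis filter can be applied last and absorbed by Bessel's inequality. Both terms of Unser's bound then come from the same elementary estimate, applied once with $2L$ vanishing moments and once with $L$.

## APPENDIX: EVALUATION OF THE CONSTANT $C_2$

Let $G(\omega)=\int_0^1|\hat\mu_x(\omega)|^2dx$. This function is smooth and has bounded derivatives, since the same is true of $\hat\mu_x$ uniformly in $x$. It vanishes to order $2L$ at the origin, since almost every $\hat\mu_x$ vanishes there to order $L$. Parseval's relation and Taylor's formula give

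$$\int_0^1\|\mu_x*s\|^2dx=\frac1{2\pi}\int_{-\infty}^{+\infty}G(\omega)\,|\hat s(\omega)|^2d\omega\le\frac{\|G^{(2L)}\|_\infty}{(2L)!}\,\|s^{(L)}\|^2.\tag{A-1}$$

By Leibniz's rule, and Parseval's relation for the Fourier coefficients (9),

$$G^{(2L)}(\xi)=\sum_{m=0}^{2L}\binom{2L}{m}\int_0^1\hat\mu_x^{(m)}(\xi)\,\overline{\hat\mu_x^{(2L-m)}(\xi)}\,dx=\sum_{l\ne0}(|\hat\varphi|^2)^{(2L)}(\xi+2\pi l),\tag{A-2}$$

where the series converges absolutely. Substituting (A-1) and (A-2) into (14) gives the constant (13). ■
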